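# On the Bias of Off-Policy Mean-Field TD: A Sharp Threshold in the Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy semi-gradient TD with an infinitely wide two-layer network has a regularization bias. Settai, Kozuno and Ito showed that, on-policy and under realizability, this bias vanishes with the regularization. We determine exactly how far off-policy that guarantee extends. Let $\kappa$ bound the density of the next-state distribution relative to the sampling distribution. If $\kappa\le\gamma^{-2}$, the equilibrium is unique and its bias vanishes at a dimension-free rate. For every $\kappa>\gamma^{-2}$ and $\delta>0$, we construct an exactly realizable problem with bounded concentrability in dimension $O(\log\log(1/\delta))$. On this problem, every equilibrium is essentially no better than a constant predictor unless the weight decay and the temperature are both below $\delta$. At least one equilibrium is this inaccurate at every regularization level, so no tuning makes the dynamics both globally convergent and accurate.

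## 1 Introduction

Off-policy temporal-difference (TD) learning can have poor fixed points. The classical examples use one or two fixed features that cannot represent the Bellman backup of the current estimate. An infinitely wide network learns its features, and these can span all functions. One might therefore expect good coverage and weak regularization to give it an accurate fixed point.

Settai, Kozuno and Ito (2026) study this model with weight decay $\lambda$ and Langevin temperature $\tau$. They prove exponential convergence to a self-consistent equilibrium $\nu_\star$ when a relaxation rate $\rho\tau$ exceeds a target sensitivity $L_p$. They also give two error bounds, valid for all $\lambda,\tau>0$. For on-policy sampling and $V^\pi=V_{\nu^\pi}$, their Theorem 2 gives

$$
\|V_{\nu_\star}-V^\pi\|^2\le\frac{\tau}{1-\gamma}D_{\rm KL}\big(\nu^\pi\,\|\,\mathcal N(0,\tfrac\tau\lambda I)\big).
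$$

Their off-policy Theorem 4 requires more. It depends on the smallest sampling probability, and on how well the network approximates the Bellman image of the equilibrium itself. We ask whether realizability and coverage would suffice instead.

The answer depends on the one-step distribution shift $\kappa$. Take $\lambda=\tau$, and consider all problems with shift at most $\kappa$ that are realizable with relative entropy at most one. The worst-case error of the *best* equilibrium is

$$
\begin{cases}
O(\sqrt\tau), & \gamma^2\kappa<1,\\
O(\sqrt\tau\log(1/\tau)), & \gamma^2\kappa=1,\\
\Omega(1), & \gamma^2\kappa>1,
\end{cases}
\qquad\text{as }\tau\to0. \tag{1}
$$

Our main contribution is the last line (Theorem 2). It holds for any odd nonzero outer activation and any nonconstant inner activation in the model, including tanh. For $\gamma=0.99$, a shift of $1.03$ is enough. The same problems have an inaccurate equilibrium for every $(\lambda,\tau)$, so weakening the condition $\rho\tau>L_p$ cannot repair them. The upper bounds (Theorem 1) adapt the variational argument of Settai et al. and show that the threshold is exact.

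The construction has three ingredients. First, after averaging over nearby concentric spheres, every neuron is almost affine in the radius, however large its weights are. This lets a singular linear TD problem survive feature learning. Second, a reflection symmetry isolates each copy of that problem at every temperature. Third, linking the copies makes an error in one copy prevent learning in a much more frequently visited one. A regularization error on a doubly exponentially rare set of states then grows to constant size.

**Table 1: Negative results for off-policy TD fixed points with infinite data.**

| | Function class | Regularization | Failure |
|---|---|---|---|
| Kolter (2011) | fixed linear features | none | small misspecification is amplified without bound |
| Amortila et al. (2020) | one fixed feature | any | the value is unidentifiable, as the next state is unsampled |
| Manek and Kolter (2022) | fixed linear features | every ridge level | vacuous fixed point |
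| This work | infinite width, learned features | every $(\lambda,\tau)$ | vacuous equilibrium under exact realizability and full coverage, for every $\kappa>\gamma^{-2}$ |

**Additional related work.** Our basic block is a covered version of the singular example of Amortila et al. (2020), itself a variant of the two-state example of Tsitsiklis and Van Roy (1996). Backward error amplification appears in the linear lower bound of Wang et al. (2021). Low distribution shift is a known sufficient condition for linear estimators (Wang et al., 2021; Perdomo et al., 2023), whose approximation factors are studied by Amortila et al. (2023). We borrow the word "vacuous" from Manek and Kolter, who also report neural experiments.

Foster et al. (2022) prove a sample-complexity lower bound under realizability and concentrability for a specially designed function class. Our obstruction persists with infinite data and uses a standard network. The difficulty two-layer networks have with radial oscillation is familiar from depth separation (Eldan and Shamir, 2016).

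## 2 Problem Setting

### 2.1 Reinforcement Learning Setup

A *problem* consists of a compact state space $\mathcal S\subset\mathbb R^k$, the transition kernel $P$ of the evaluated policy, a reward $r:\mathcal S\to[0,1]$, and a sampling distribution $d_b$. The discount factor $\gamma\in(0,1)$ is fixed. The value function solves $V^\pi=r+\gamma PV^\pi$, and the Bellman residual of $V$ is

$$
\Delta_V:=r+\gamma PV-V.
$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(d_b)$. The error of the best constant predictor is $\operatorname{sd}(V^\pi):=\min_{x\in\mathbb R}\|V^\pi-x\|$.

### 2.2 Two-Layer Networks and Mean-Field Equilibria

We use the model of Settai et al. For $\theta=(c,w,b)\in\mathbb R^{k+2}$, let

$$
\phi(s;\theta)=\sigma_1(c)\sigma_2(w^\top s+b),\qquad V_\nu(s)=\int\phi(s;\theta)\,\nu(d\theta).
$$

The activations are $C^1$, bounded, and have bounded derivatives. Put $B=\|\sigma_1\|_\infty\|\sigma_2\|_\infty$. For $\lambda,\tau>0$, the noisy semi-gradient dynamics are

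$$
d\theta_t=\big(\nabla_\theta\langle\Delta_{V_{\nu_t}},\phi(\cdot;\theta_t)\rangle-\lambda\theta_t\big)dt+\sqrt{2\tau}\,dW_t,\qquad \nu_t=\operatorname{Law}(\theta_t).
$$

Let $g=\mathcal N(0,\frac\tau\lambda I)$. For a bounded measurable $h$ on $\mathcal S$, define the Gibbs law

$$
\Gamma_h(d\theta)\propto\exp\big(\langle h,\phi(\cdot;\theta)\rangle/\tau\big)\,g(d\theta).
$$

An *equilibrium* is a law satisfying $\nu=\Gamma_{\Delta_{V_\nu}}$. Equilibria are stationary for the dynamics. They are the self-consistent equilibria of Settai et al., that is, the fixed points of regularized regression toward a frozen target.

## 3 Main Assumptions and Preliminary Results

**Assumption 1 (One-step shift).** The inequality $d_bP\le\kappa d_b$ holds between measures.

On-policy sampling corresponds to $\kappa=1$. By Jensen's inequality, Assumption 1 gives $\|Pf\|\le\sqrt\kappa\|f\|$. The next assumption is needed only for the lower bound.

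**Assumption 2 (Activations).** The function $\sigma_1$ is odd and not identically zero, and $\sigma_2$ is not constant.

We use the following standard facts.

**Proposition 1 (Gibbs laws).** *For bounded $h,h'$ and any $\nu$ with $D_{\rm KL}(\nu\|g)<\infty$,*

$$
\langle h,V_\nu-V_{\Gamma_h}\rangle\le\tau D_{\rm KL}(\nu\|g), \tag{2}
$$

$$
\langle h-h',V_{\Gamma_h}-V_{\Gamma_{h'}}\rangle=\tau\big[D_{\rm KL}(\Gamma_h\|\Gamma_{h'})+D_{\rm KL}(\Gamma_{h'}\|\Gamma_h)\big]\ge0. \tag{3}
$$

*If $V\mapsto h_V$ is Lipschitz in the sup norm, then $\nu=\Gamma_{h_{V_\nu}}$ has a solution. In particular, equilibria exist.*

## 4 Main Results

### 4.1 Error Bound up to the Threshold

Define the cost of regularized supervised regression onto $V^\pi$ by

$$
\mathcal E^2:=\inf_\nu\big\{\|V_\nu-V^\pi\|^2+2\tau D_{\rm KL}(\nu\|g)\big\}.
$$

**Theorem 1 (Vanishing bias).** *Suppose Assumption 1 holds with $\gamma^2\kappa\le1$. For all $\lambda,\tau>0$, the equilibrium $\nu_\star$ is unique, and*

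$$
\|V_{\nu_\star}-V^\pi\|\le\min\left\{\frac{\mathcal E}{\sqrt{1-\gamma^2\kappa}},\ \inf_{j\in\mathbb N}\Big[2j\mathcal E+\gamma^j\Big(B+\frac1{1-\gamma}\Big)\Big]\right\}.
$$

*The first bound is omitted when $\gamma^2\kappa=1$.*

### 4.2 The Construction

Suppose Assumption 2 holds, and fix $\kappa>\gamma^{-2}$ and $\eta\in(0,1)$. The construction has a depth $N\ge2$ and a sufficiently small scale $\epsilon>0$. The required smallness of $\epsilon$, the constants $K$, and the constants in $O(\cdot)$ depend only on $\sigma_1,\sigma_2,\gamma,\kappa,\eta$. In particular, they do not depend on $N$, $\lambda$ or $\tau$.

**Layers.** For an integer $J\ge1$, put

$$
\alpha=\frac{J+1}{J\gamma},\qquad \mathcal U=\{\pm\alpha^{-j}:0\le j\le J\},\qquad \mu(u)=\frac{\mu_0}{2u^2}.
$$

Here $\mu_0\le1/(J+1)$ makes $\mu$ a probability on $\mathcal U$. Fix $J$ so large that $\alpha^2+\mu_0<\kappa$.

Let $(Mf)(u)=f(\alpha u)$ for $|u|<1$ and $(Mf)(\pm1)=0$. Define the bilinear form

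$$
\mathcal Q(f,f')=\sum_u\mu(u)f(u)\,(\gamma Mf'-f')(u).
$$

Writing $u$ also for the identity function, we have

$$
\mathcal Q(1,1)\le-(1-\gamma),\qquad \mathcal Q(1,u)=\mathcal Q(u,1)=0,\qquad \mathcal Q(u,u)=\mu_0(J\gamma\alpha-J-1)=0. \tag{4}
$$

The last identity says that the layers exert no restoring force on a slope.

**States.** For blocks $n=1,\dots,N$, set

$$
\epsilon_n=\epsilon^{(4/3)^{n-1}},\qquad q_n=\epsilon_n^{1/3},\qquad p_{n+1}=\epsilon_n^{1/6}p_n,\qquad \sum_{n=1}^Np_n=1,
$$

and let $n^+=\min(n+1,N)$. Let $\omega$ be the uniform law on the unit sphere of $\mathbb R^9$. A state is a tuple $(n,\varsigma,u,z)$ with $\varsigma=\pm1$, $u\in\mathcal U$ and $z$ on that sphere. It is embedded as

$$
\big(\varsigma\,\mathbf e_n,\ (1+\epsilon_nu)z\big)\in\mathbb R^N\times\mathbb R^9,
$$

where $\mathbf e_n$ is the $n$th basis vector. All states have norm at most $2$. Under $d_b$, the four entries are independent, with laws $p$, uniform, $\mu$ and $\omega$.

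**Transitions.** Let $z'\sim\omega$ and a uniform sign $\varsigma'$ be drawn afresh.

- If $|u|<1$, move to $(n,\varsigma,\alpha u,z')$.
- If $|u|=1$, then with probability $q_n$ follow a *link* to $(n^+,\varsigma',\varsigma'\varsigma u,z')$. Otherwise *restart* from $d_b$.

**Lemma 1 (Coverage).** *We have $d_bP\le\kappa d_b$, and $d_bP^j\le(2/\mu_0)d_b$ for all $j\ge1$.*

For a function $f$ on $\mathcal S$, define its odd part in block $n$, the spherical average of that part, and its radial slope:

$$
f_n(u,z)=\frac12\sum_{\varsigma=\pm1}\varsigma f(n,\varsigma,u,z),\qquad \bar f_n(u)=\int f_n(u,z)\,\omega(dz),\qquad Y_n(f)=\frac{\bar f_n(1)-\bar f_n(-1)}{2\epsilon_n}.
$$

**Lemma 2 (Networks are almost affine across layers).** *For every law $\nu$, the function $V=V_\nu$ satisfies $|Y_n(V)|\le K$. Moreover, for some number $X_n(V)$,*

$$
\bar V_n(u)=X_n(V)+\epsilon_nY_n(V)\,u+O(\epsilon_n^2).
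$$

**Lemma 3 (A realizable target).** *There are a constant $a\in(0,\frac12]$, depending only on the activations, and a law $\nu^\pi\le2\mathcal N(0,I)$ such that $V^\pi:=V_{\nu^\pi}$ does not depend on $z$. With $a_n=2^{-n}a$, it satisfies*

$$
V^\pi(n,\varsigma,u,z)=a+a_n\epsilon_n\varsigma u+O(\epsilon_n^2),\qquad y_n:=Y_n(V^\pi)=a_n(1+O(\epsilon)).
$$

**Rewards.** Set $r=V^\pi-\gamma PV^\pi$, so that $V^\pi$ is the value function. Since $r=(1-\gamma)a+O(\epsilon)$, the rewards lie in $[0,1]$. We also use the perturbed rewards

$$
r_t=r-t\gamma q_N\epsilon_N\,\varsigma u\,\mathbf 1\{n=N,\ |u|=1\},\qquad t\ge0.
$$

The next lemma is the central estimate. If block $n^+$ underestimates its slope, then block $n$ learns almost no positive slope.

**Lemma 4 (Backward propagation).** *Let $\nu$ be an equilibrium for the reward $r_t$, for any $t\ge0$ and $\lambda,\tau>0$. Put $V=V_\nu$ and*

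$$
D_n=y_{n^+}-Y_{n^+}(V)+t\,\mathbf 1\{n=N\}.
$$

*Then $Y_n(V)D_n\le K\epsilon_n^{1/3}$ for every $n$.*

Regularization supplies the initial underestimate.

**Lemma 5 (The last block is underfitted).** *Every equilibrium $\nu$ for $r$ satisfies $|Y_N(V_\nu)|\le Kp_N/\max(\lambda,\tau)$.*

### 4.3 Failure Beyond the Threshold

Call an equilibrium $\nu$ *$\eta$-vacuous* if

$$
\|V_\nu-V^\pi\|\ge(1-\eta)\operatorname{sd}(V^\pi).
$$

**Theorem 2 (Persistent bias).** *Suppose Assumption 2 holds. For every $\gamma\in(0,1)$, $\kappa>\gamma^{-2}$ and $\eta\in(0,1)$, there are constants $c_0,C_0>0$ with the following property. For each $\delta\in(0,1)$, there is a problem in dimension $k\le C_0\log\log(3/\delta)$ such that*

$$
d_bP\le\kappa d_b,\qquad d_bP^j\le C_0d_b\ \ (j\ge1),\qquad \operatorname{sd}(V^\pi)\ge c_0,
$$

*and $V^\pi=V_{\nu^\pi}$ with $D_{\rm KL}(\nu^\pi\|\mathcal N(0,I))\le\log2$. On this problem:*

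*(a) If $\max(\lambda,\tau)\ge\delta$, every equilibrium is $\eta$-vacuous.*

*(b) For all $\lambda,\tau>0$, at least one equilibrium is $\eta$-vacuous.*

*(c) There is a change of rewards, moving $V^\pi$ by at most $\delta$ in the sup norm, after which every equilibrium is $\eta$-vacuous for all $\lambda,\tau>0$.*

*If $\sigma_2$ and $\sigma_2'$ have bounded variation, as for tanh and the sigmoid, then $\mathcal S$ can be taken finite with $d_b$ of full support.*

When $\lambda=\tau$, we have $g=\mathcal N(0,I)$. Theorem 1 and part (a) with $\delta=\tau$ therefore prove (1).

Part (b) limits every possible global convergence theorem. If one law attracts all trajectories, it must be the only equilibrium, and hence it is vacuous. Part (c) shows that no finite approximation factor depending only on $\gamma$, $\kappa$ and the network exists beyond the threshold.

With a single action, soft Q-learning reduces to policy evaluation. Thus, in Theorem 4 of Settai et al., the Bellman image of the equilibrium cannot be replaced by the true soft Q-function. This remains so for any problem-dependent prefactor: along $\lambda=\tau\to0$, the resulting bound would vanish, contradicting (b).

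The failure is due to the semi-gradient. On the same problems, take $\lambda=\tau$ and minimize $\frac12\|\Delta_{V_\nu}\|^2+\tau D_{\rm KL}(\nu\|g)$. Comparison with $\nu^\pi$ bounds the minimizer's residual by $\sqrt{2\tau}$. Since $V^\pi-V=\sum_j\gamma^jP^j\Delta_V$, its error is at most $\sqrt{2C_0\tau}/(1-\gamma)$.

### 4.4 Relation to the Stability Condition

Finally, we show why accuracy requires looking outside the regime $\rho\tau>L_p$. In our notation, Settai et al. make two assumptions:

- For all $\nu_1,\nu_2$ with finite second moments, the map $\theta\mapsto\gamma\langle V_{\nu_1}-V_{\nu_2},P\phi(\cdot;\theta)\rangle$ is $L_pW_2(\nu_1,\nu_2)$-Lipschitz.
- Every $\Gamma_h$ with $h=r+\gamma PV_{\nu_1}-V_{\nu_2}$ satisfies a log-Sobolev inequality with constant $\rho$.

**Proposition 2 (One Bellman backup).** *Under these assumptions, if $\rho\tau\ge L_p$, every equilibrium satisfies $\|V_{\nu_\star}-V_g\|\le\|\Delta_{V_g}\|$. If $\sigma_1$ is odd, this gives $\|V_{\nu_\star}\|\le\|r\|\le1$.*

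For odd $\sigma_1$ and $r\equiv1$, the relative error in that regime is therefore at least $\gamma$, even on-policy.

## 5 Conclusion

Realizability controls the bias of mean-field semi-gradient TD uniformly over problems exactly when the one-step shift is at most $\gamma^{-2}$. Beyond that value, infinite width, infinite data and bounded concentrability do not suffice.

**Scope and limitations.** The results concern equilibria, and do not describe trajectories that fail to converge. The hard problem depends on the network, including its output bound $B$, and the constant $c_0$ is small and not optimized. Accurate equilibria may coexist with the vacuous one once both $\lambda$ and $\tau$ are doubly exponentially small in the dimension. We leave open whether a single exactly realizable problem in finite dimension can have only vacuous equilibria for all $(\lambda,\tau)$.

## A Proofs of the General Bounds

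### A.1 Proof of Proposition 1

The log-density of $\Gamma_h$ relative to $g$ is $\langle h,\phi\rangle/\tau$ plus a constant. Integrating it against $\nu-\Gamma_h$ gives

$$
\langle h,V_\nu-V_{\Gamma_h}\rangle=\tau\big[D_{\rm KL}(\nu\|g)-D_{\rm KL}(\nu\|\Gamma_h)-D_{\rm KL}(\Gamma_h\|g)\big],
$$

which implies (2). Integrating $\log(d\Gamma_h/d\Gamma_{h'})$ against $\Gamma_h-\Gamma_{h'}$ gives (3).

The map $V\mapsto V_{\Gamma_{h_V}}$ sends the ball $\{\|V\|_\infty\le B\}\subset C(\mathcal S)$ continuously into itself. On this ball, the densities $d\Gamma_{h_V}/dg$ are uniformly bounded. Hence so is $\int|w|\,d\Gamma_{h_V}$, and the image consists of uniformly Lipschitz functions. The Arzelà–Ascoli and Schauder theorems give a fixed point. ∎

### A.2 Proof of Theorem 1

The operator $\gamma P$ is nonexpansive in $L^2(d_b)$. Let $f$ be the difference of the value functions of two equilibria. Applied to their residuals, the left side of (3) equals $\langle\gamma Pf-f,f\rangle\le0$. Both relative entropies vanish, which proves uniqueness.

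Put $e=V_{\nu_\star}-V^\pi$ and $\Delta=\gamma Pe-e$. For a comparator $\nu$, write $\varepsilon_\nu=\|V_\nu-V^\pi\|$. By (2) and Cauchy–Schwarz,

$$
-\langle\Delta,e\rangle\le\varepsilon_\nu\|\Delta\|+\tau D_{\rm KL}(\nu\|g).
$$

Expanding $\|e+\Delta\|^2=\|\gamma Pe\|^2\le\gamma^2\kappa\|e\|^2$ gives

$$
-2\langle\Delta,e\rangle\ge\|\Delta\|^2+(1-\gamma^2\kappa)\|e\|^2.
$$

Combining the two,

$$
(\|\Delta\|-\varepsilon_\nu)^2+(1-\gamma^2\kappa)\|e\|^2\le\varepsilon_\nu^2+2\tau D_{\rm KL}(\nu\|g).
$$

This yields the first bound, and also $\|\Delta\|\le2\mathcal E$. The second bound follows from $e=(\gamma P)^je-\sum_{i<j}(\gamma P)^i\Delta$ and $\|e\|_\infty\le B+(1-\gamma)^{-1}$. ∎

### A.3 Proof of Proposition 2

By Herbst's argument, the centered log-moment-generating function of the coordinate $c$ under $\nu_\star$ is at most $x^2/(2\rho)$ at $x$. Since $d\nu_\star/dg$ is bounded below, it is at least $\tau x^2/(2\lambda)-o(x^2)$ as $x\to\infty$. Hence $\rho\le\lambda/\tau$, and $g$ also satisfies the log-Sobolev inequality with constant $\rho$.

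That inequality for a law $m$ implies $D_{\rm KL}(\cdot\|m)\ge\frac\rho2W_2^2(\cdot,m)$ (Otto and Villani, 2000). Put $f=V_{\nu_\star}-V_g$. Identity (3) with $h'=0$, followed by the Lipschitz assumption and $W_1\le W_2$, gives

$$
\langle\Delta_{V_g}+\gamma Pf-f,f\rangle\ge\rho\tau W_2^2(\nu_\star,g)\ge L_pW_2^2(\nu_\star,g)\ge\gamma\langle f,Pf\rangle.
$$

Thus $\|f\|^2\le\langle\Delta_{V_g},f\rangle$. If $\sigma_1$ is odd, then $V_g=0$ and $\Delta_{V_g}=r$. ∎

## B Proofs for the Lower Bound

Write $w=(w_1,\dots,w_N,v)$ with $v\in\mathbb R^9$.

### B.1 Proof of Lemma 1

Consider the density of $d_bP$ relative to $d_b$. Moves $u\mapsto\alpha u$ contribute at most $\alpha^2$, and restarts contribute at most $\mu_0$. Links into a block $n\ge2$ contribute $q_{n-1}p_{n-1}/p_n=\epsilon_{n-1}^{1/6}$, plus $q_N$ if $n=N$. The total is at most $\alpha^2+\mu_0+2\epsilon^{1/6}\le\kappa$.

Let $\tilde P$ be $P$ with restarts removed. Define a measure $\hat d$ like $d_b$, but with $\mu$ replaced by

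$$
\hat\mu(\pm1)=1,\qquad \hat\mu(u)=\sum_{0<u'/u\le1}\mu(u')\quad(|u|<1).
$$

We claim that $d_b+\hat d\tilde P\le\hat d$. For $|u|<1$ there is equality. For $|u|=1$, the claim follows from $\frac12+2\epsilon^{1/6}\le1$.

Any probability $m\le\hat d$ therefore satisfies $mP\le m\tilde P+d_b\le\hat d$. By induction, $d_bP^j\le\hat d\le(2/\mu_0)d_b$. ∎

### B.2 Proof of Lemma 2

A coordinate of $z\sim\omega$ has density $\varrho(x)=\frac{35}{32}(1-x^2)_+^3$, which is $C^2$ with compact support. For bounded $\psi$ and any $v\in\mathbb R^9$,

$$
F(R):=\int\psi(Rv^\top z)\,\omega(dz)=\int\psi(|v|x)\,R^{-1}\varrho(x/R)\,dx.
$$

Differentiating the kernel gives, uniformly in $v$,

$$
|F'(R)|+|F''(R)|\le K\|\psi\|_\infty,\qquad \tfrac12\le R\le\tfrac32. \tag{5}
$$

For $f=\phi(\cdot;\theta)$, we have $\bar f_n(u)=F(1+\epsilon_nu)$ with

$$
\psi(x)=\tfrac12\sigma_1(c)\big[\sigma_2(b+w_n+x)-\sigma_2(b-w_n+x)\big]. \tag{6}
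$$

Here $\|\psi\|_\infty\le B$. By (5), $|Y_n(f)|\le K$, and $\bar f_n$ differs by $O(\epsilon_n^2)$ from its linear interpolant at $u=\pm1$. Integrating over $\theta$ proves the lemma. ∎

### B.3 Proof of Lemma 3

In this proof, $c,b,v,\zeta$ are independent standard Gaussians.

**Step 1: prescribing a value and a slope.** Let $\psi$ be bounded, continuous and nonconstant. We show that a bounded weight $m$ can be chosen so that

$$
H(R)=\mathbb E\big[m(b,|v|)\,\psi(b+Rv^\top z)\big]
$$

has any prescribed $H(1)$ and $H'(1)$. By rotation invariance, $H$ does not depend on the unit vector $z$.

Put $A(b,\ell)=\int\psi(b+\ell x)\varrho(x)\,dx$, so that $H(R)=\mathbb E[m(b,|v|)A(b,R|v|)]$. By (5), $H$ is $C^2$. Both $A$ and $\ell\partial_\ell A$ are bounded and continuous on $\mathbb R\times(0,\infty)$, and

$$
H(1)=\mathbb E[mA],\qquad H'(1)=\mathbb E[m\,\ell\partial_\ell A],\qquad \ell=|v|.
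$$

If these two functions are linearly independent, their Gram matrix is invertible, and a suitable $m$ exists in their span.

Since $A(b,0+)=\psi(b)$, the function $A$ is nonzero. Dependence would therefore mean $\ell\partial_\ell A=\beta A$ for some $\beta$, and so $A(b,\ell)=A(b,1)\ell^\beta$. Boundedness forces $\beta=0$, whence $A(b,\ell)=\psi(b)$ for all $\ell$. But

$$
|A(b,\ell)-A(b',\ell)|\le\|\psi\|_\infty\|\varrho'\|_{L^1}|b-b'|/\ell\to0\qquad(\ell\to\infty).
$$

This contradicts the nonconstancy of $\psi$.

**Step 2: the law.** The function $\psi_0=\mathbb E\,\sigma_2(\cdot+\zeta)$ is nonconstant, because Gaussian convolution is injective on bounded continuous functions. As $\psi_0$ is bounded, its derivative $\mathbb E[\zeta\sigma_2(\cdot+\zeta)]$ is nonconstant too. Truncating $\zeta$ at a large level gives a bounded odd function $\chi$ for which $\psi_1=\mathbb E[\chi(\zeta)\sigma_2(\cdot+\zeta)]$ is nonconstant.

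Apply Step 1 to $\psi_0$ and $\psi_1$ to obtain weights $m_0,m_1$ with

$$
H_0(1)=1,\quad H_0'(1)=0,\qquad H_1(1)=0,\quad H_1'(1)=1.
$$

Define

$$
\frac{d\nu^\pi}{d\mathcal N(0,I)}=1+\frac{a\,\sigma_1(c)}{\mathbb E\sigma_1(c)^2}\Big[m_0(b,|v|)+m_1(b,|v|)\sum_{n=1}^N2^{-n}\chi(w_n)\Big].
$$

For a small $a$ independent of $N$, this density lies in $[0,2]$. It integrates to one because $\sigma_1$ is odd.

At a state in block $n$, the leading $1$ contributes nothing to $V_{\nu^\pi}$, again because $\sigma_1$ is odd. The summands with index different from $n$ contribute nothing because $\chi$ is odd. Hence

$$
V_{\nu^\pi}(n,\varsigma,u,z)=aH_0(1+\epsilon_nu)+\varsigma a_nH_1(1+\epsilon_nu).
$$

Taylor's theorem gives both expansions. ∎

### B.4 Proof of Lemma 4

Let $h=r_t+\gamma PV-V$, so that $\nu=\Gamma_h$.

**Step 1: isolating block $n$.** Let $\mathsf R$ change the sign of the $n$th input coordinate. It preserves $d_b$, flips $\varsigma$ in block $n$, and fixes every other state. The corresponding sign change of $w_n$ preserves $g$. Consequently $V_{\Gamma_{h\circ\mathsf R}}=V\circ\mathsf R$, and (3) gives

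$$
0\le\langle h-h\circ\mathsf R,\ V-V\circ\mathsf R\rangle=4p_n\sum_u\mu(u)\int h_nV_n\,d\omega. \tag{7}
$$

This step does not require the equilibrium to be symmetric.

**Step 2: the odd part of the residual.** Put $e=V-V^\pi$, so that $h=\gamma Pe-e+(r_t-r)$. For $|u|<1$, we have $(Pe)_n(u,z)=\bar e_n(\alpha u)$. For $|u|=1$, restarts do not depend on $\varsigma$ and cancel. In the link term, substitute $u'=\varsigma'\varsigma u$ to obtain

$$
(Pe)_n(u,z)=\frac{q_nu}{2}\sum_{u'=\pm1}u'\,\bar e_{n^+}(u')=q_n\epsilon_{n^+}Y_{n^+}(e)\,u.
$$

Including the reward perturbation,

$$
h_n(u,z)=\gamma(M\bar e_n)(u)-e_n(u,z)-\gamma q_n\epsilon_{n^+}D_n\,u\,\mathbf 1\{|u|=1\}.
$$

Since $V^\pi$ does not depend on $z$,

$$
\int e_nV_n\,d\omega=\bar e_n\bar V_n+\operatorname{Var}_\omega(V_n)\ge\bar e_n\bar V_n.
$$

Also $\sum_{|u|=1}\mu(u)u\bar V_n(u)=\mu_0\epsilon_nY_n(V)$. Substituting into (7) yields

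$$
\gamma\mu_0\,q_n\epsilon_n\epsilon_{n^+}\,Y_n(V)D_n\le\mathcal Q(\bar V_n,\bar e_n). \tag{8}
$$

**Step 3: cancellation.** Write $X=X_n(V)$. Lemmas 2 and 3 give

$$
\bar V_n=X+\epsilon_nY_n(V)u+O(\epsilon_n^2),\qquad \bar e_n=X+\epsilon_n(Y_n(V)-a_n)u+O(\epsilon_n^2).
$$

By (4) and the bound $|\mathcal Q(f,f')|\le2\|f\|_\infty\|f'\|_\infty$,

$$
\mathcal Q(\bar V_n,\bar e_n)\le-(1-\gamma)X^2+K\epsilon_n^2(|X|+\epsilon_n)\le K'\epsilon_n^3.
$$

Finally, $q_n\epsilon_n\epsilon_{n^+}\ge\epsilon_n^{8/3}$. Dividing (8) by $\gamma\mu_0q_n\epsilon_n\epsilon_{n^+}$ proves the lemma. ∎

### B.5 Proof of Lemma 5

Only states in block $N$ have a nonzero $N$th coordinate. Given all other parameters, the conditional law of $w_N$ under $\nu$ is therefore $m\propto e^{U/\tau}g_1$, where

$$
g_1=\mathcal N(0,\tau/\lambda),\qquad U(w_N)=\langle\Delta_{V_\nu}\mathbf 1\{n=N\},\phi(\cdot;\theta)\rangle.
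$$

Since $\|\Delta_{V_\nu}\|_\infty\le1+2B$, both $|U|$ and $|U'|$ are at most $Kp_N$.

Let $\mathsf d=\sup\{\int f\,d(m-g_1):|f|\le1,\ |f'|\le1\}$. Pinsker's inequality gives $\mathsf d^2\le2D_{\rm KL}(m\|g_1)$. Talagrand's Gaussian transport inequality gives $\mathsf d^2\le(2\tau/\lambda)D_{\rm KL}(m\|g_1)$. Applying Jensen's inequality to the normalizing constant of $m$, we get

$$
\max(\lambda,\tau)\,\mathsf d^2\le2\tau D_{\rm KL}(m\|g_1)\le2\int U\,d(m-g_1)\le2Kp_N\,\mathsf d.
$$

By (6), the function $w_N\mapsto Y_N(\phi(\cdot;\theta))$ is odd, so its $g_1$-mean is zero. It and its derivative are bounded by a constant, by (5) applied to $\psi$ and to $\partial_{w_N}\psi$. Its $m$-mean is thus $O(\mathsf d)=O(p_N/\max(\lambda,\tau))$. Integrating over the other parameters finishes the proof. ∎

### B.6 Proof of Theorem 2

Coverage and realizability follow from Lemmas 1 and 3. For small $\epsilon$, we have $y_n\ge a_n/2$ and $p_1\ge1/2$.

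**The cascade.** Consider an equilibrium for $r_t$ with $D_N\ge y_N/2$. We claim that

$$
Y_n(V)\le\tfrac\eta2\,y_n\qquad\text{for all }n. \tag{9}
$$

Whenever $D_n\ge y_{n^+}/2$, Lemma 4 gives $Y_n(V)/y_n\le K4^n\epsilon_n^{1/3}$. Since $\epsilon_n\le\epsilon^{n/3}$, this is at most $K(4\epsilon^{1/9})^n\le\eta/2$. If $n>1$, it follows that $D_{n-1}=y_n-Y_n(V)\ge y_n/2$. Downward induction from $n=N$ proves (9).

**From slopes to errors.** Let $f=\varsigma u\,\mathbf 1\{n=1\}$. This function has mean zero, and $\|f\|$ is bounded below by a positive constant. Lemma 3 gives $V^\pi=a+a_1\epsilon f+O(\epsilon^{4/3})$ uniformly on $\mathcal S$, so

$$
\operatorname{sd}(V^\pi)=a_1\epsilon\|f\|+O(\epsilon^{4/3}). \tag{10}
$$

By Lemma 2,

$$
\langle f,V^\pi-V\rangle=\epsilon\|f\|^2\big(y_1-Y_1(V)\big)+O(\epsilon^2).
$$

Under (9), Cauchy–Schwarz therefore gives

$$
\|V-V^\pi\|\ge(1-\tfrac\eta2)\,a_1\epsilon\|f\|-O(\epsilon^2). \tag{11}
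$$

For small $\epsilon$, (10) and (11) show that the equilibrium is $\eta$-vacuous. This remains true if $V^\pi$ is changed by $O(\epsilon^{4/3})$ in the sup norm. Fix such an $\epsilon$, independently of $N$. Then (10) provides $c_0$.

It remains to obtain $D_N\ge y_N/2$ in each of the three cases.

**Part (a).** Here $t=0$. We have $p_N\le\epsilon_{N-1}^{1/6}=\epsilon_N^{1/8}$. By Lemma 5, $Y_N(V)\le y_N/2$ whenever $\max(\lambda,\tau)\ge\delta$ and

$$
K2^N\epsilon_N^{1/8}\le\delta \tag{12}
$$

for a suitably large $K$. As $\epsilon_N=\epsilon^{(4/3)^{N-1}}$, this holds for some $N=O(\log\log(3/\delta))$. The input dimension is $N+9$.

**Part (b).** Put $t(V)=(Y_N(V)-y_N/2)_+$, and apply Proposition 1 to $h_V=r_{t(V)}+\gamma PV-V$. We obtain an equilibrium for the reward $r_{t(V)}$, for which

$$
D_N=y_N-\min\{Y_N(V),y_N/2\}\ge y_N/2.
$$

By (9), $Y_N(V)\le y_N/2$. Hence $t(V)=0$, and this law is an $\eta$-vacuous equilibrium of the original problem.

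**Part (c).** Take $t$ equal to the uniform bound on $|Y_N(V)|$ from Lemma 2. Then every equilibrium for $r_t$ has $D_N\ge y_N$, whatever $\lambda$ and $\tau$ are. The reward and the value function each change by $O(\epsilon_N^{4/3})$. The rewards thus stay in $[0,1]$, and the change is at most $\delta$ by (12). As noted after (11), every equilibrium is $\eta$-vacuous for the new value function.

**Finite state spaces.** Half-spaces form a VC class. The uniform law of large numbers therefore gives a finitely supported law $\omega'$ on the sphere with $|\omega'(A)-\omega(A)|\le\epsilon_N^2$ for every half-space $A$. Use $\omega'$ in place of $\omega$ in the problem, and keep the same $\nu^\pi$.

If $\psi$ has bounded variation, the average of $\psi(Rv^\top z)$ changes by at most $\epsilon_N^2$ times the total variation of $\psi$, uniformly in $R$ and $v$. Lemma 2 and the two bounds on $Y_N(\phi)$ in B.5 therefore persist with larger constants. Lemma 3 is unchanged, because $V^\pi$ does not depend on $z$. No other step uses the form of $\omega$. ∎
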